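# ON THE PROBABILITY AND SHAPE OF CLUSTERS OF ZEROES: CASE OF LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clusters of zeroes occur in a random complex system of $n$ polynomial equations in $n$ unknowns, all of degree at least two. Let $e=\lceil\log_2m\rceil$ and assume $n\ge e$. For $m=4$, and for all sufficiently large $m$ with $m>2^{e-1}+2^{e^{19/20}}$, we prove that a given ball of radius $\varepsilon\to0$ contains at least $m$ zeroes with probability asymptotic to $C\varepsilon^{2n+2e(e+1)}$. Conditionally on this event, and with probability tending to one, the cluster has exactly $2^e$ zeroes and comes from a zero of embedding dimension $e$. After rescaling, it converges in law to an intersection of $e$ quadrics. The excluded integers have density zero, and the formula fails for $m=2^{e-1}+1$ when the degrees are at least three. For every $m\ge4$, if $n\ge e$ and the degrees are at least $m-1$, clusters that come from zeroes of embedding dimension one are negligible.

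## Contents

Introduction
1. Volumes and Quadratic Forms
2. Reduction to Fewer Variables
3. A Coarse Bound on the Number of Zeroes
4. Ill-Conditioned Zeroes
5. Typical Clusters

References

## Introduction

The theory of Shub and Smale has a deterministic half, which certifies simple zeroes, and a probabilistic half, which says how close to singular a random system is likely to be [17]. Giusti, Lecerf, Salvy and Yakoubsohn [12] carried the first half over to clusters that come from a multiple zero of corank one. They chose this case as the least degenerate one, hence presumably the most relevant in practice. The present article addresses the second half: how likely is a cluster of $m$ zeroes, and what does it look like? When the number of variables is at least $\log_2m$, we answer both questions for a set of integers $m$ of density one.

**Preliminaries.** We fix the probability space, and then compare two ways in which a cluster can arise.

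*First Definitions and Conventions.* The space $\mathbb C^n$ carries its Hermitian norm. We write $B(r)$ for the open ball of radius $r$ about the origin, and $B:=B(1)$. The singular values of an $n\times n$ matrix are numbered increasingly: $\sigma_1\le\dots\le\sigma_n$. The *corank*, or *embedding dimension*, of a zero $\zeta$ of $F$ is $\dim\ker DF(\zeta)$.

We let $N(F,r)$ be the number of simple zeroes of $F$ in $B(r)$. By Sard's theorem, all zeroes are simple for almost every value of the constant term.

The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant may depend on the dimension, the degrees, and the integers and exponents fixed in the statement. It never depends on the map or on the small parameters $\varepsilon,\delta,\rho$.

*Random Systems.* Fix degrees $d_1,\dots,d_n\ge2$ and any Hermitian inner product on the space of polynomial maps $F:\mathbb C^n\to\mathbb C^n$ with $\deg F_i\le d_i$. We let $\mathbb P$ be the uniform probability on the unit ball of this space. The zero set of $F$ has the same law as for the corresponding Gaussian system. The Bombieri–Weyl inner product gives the model of Kostlan, Shub and Smale.

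**Example 1.** Near $(x_1,\dots,x_{n-1},x_n^m)$, a cluster of $m$ zeroes in $B(\varepsilon)$ requires $n-1$ constant terms of size $\varepsilon$. It also requires $m$ coefficients of a univariate function to have sizes $\varepsilon^m,\dots,\varepsilon$. This has probability about $\varepsilon^{2(n-1)+m(m+1)}$.

**Example 2.** Near $(x_1,\dots,x_{n-e},x_{n-e+1}^2,\dots,x_n^2)$, a cluster of $2^e$ zeroes requires $n-e$ constant terms of size $\varepsilon$, another $e$ of size $\varepsilon^2$, and an $e\times e$ block of size $\varepsilon$ in the Jacobian matrix. This has probability about $\varepsilon^{2n+2e(e+1)}$.

For $m=4$ the first singularity has codimension three and the second has codimension four. Yet the probabilities are $\varepsilon^{2n+18}$ and $\varepsilon^{2n+12}$. Thus codimension does not predict which clusters occur. The difficulty is to show that no other degeneration is more likely than Example 2, including degenerations that involve several scales or systems close to having a curve of zeroes.

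**Main Notation.** Eliminating variables leads from polynomial maps to analytic ones, in which only the terms of degree at most two remain free. A *tail* is an analytic map $R:B\to\mathbb C^n$ whose Taylor series starts in degree at least three. For a property $\mathcal E$ of maps, we let

$$\mathbf V_n[\mathcal E]:=\sup_R\ \operatorname{vol}\{q:\ \deg q\le2,\ F=R+q\text{ is bounded by }1\text{ on }B\text{ and satisfies }\mathcal E\}.$$

We write $\mathbf V_{n,d}$ when the supremum is restricted to polynomial tails of degree at most $d$. By Cauchy's estimates, $q$ ranges over a bounded set, and the derivatives of $F$ of any fixed order are bounded on $B(1/2)$. Dividing $F$ by a constant and integrating over tails turns bounds on $\mathbf V_n$ into bounds on $\mathbb P$. All bounds of this kind need only be proved for small radii.

**Our Contributions.** Let $e=\lceil\log_2m\rceil$. We call $m$ *admissible* if $m=4$, or if

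$$e\ge e_0\quad\text{and}\quad m>2^{e-1}+2^{e^{19/20}}.$$

Here $e_0$ is an absolute constant, which our proof makes very large. The number of integers below $M$ that are not admissible is $M^{o(1)}$. Our main result, Theorem 5.1, says that for admissible $m$ and $n\ge e$,

$$\mathbb P\big(N(F,\varepsilon)\ge m\big)=(C+o(1))\,\varepsilon^{2n+2e(e+1)},\qquad 0<C<\infty,$$

and it identifies the conditional law of the cluster. In this range the exponent depends on $m$ only through $e$: when $m$ zeroes gather, $2^e$ of them do.

For the Kostlan–Shub–Smale model and the same $m$ and $n$, it follows that some $m$ zeroes lie in a ball of radius $\varepsilon$ of projective space with probability of order $\varepsilon^{2e(e+1)}$. This exponent depends neither on $n$ nor on the degrees.

Section 1 collects elementary tools. Section 2 eliminates the variables in which the system is well conditioned, and reduces the problem to the following one: in $k=e-1$ variables, how unlikely is it to have substantially more than $2^k$ zeroes in a small ball? Section 3 gives a first answer, with an error factor $2^{o(k)}$. It shows that the zeroes are controlled by a large linear system of quadrics.

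Section 4 turns this multiplicative error into an additive one. At most $2^k$ zeroes are well conditioned, by Bézout's theorem. Each ill-conditioned zero moves quickly when the quadratic terms vary. Hence, outside a very small set of systems, such zeroes impose few conditions on quadrics, and an interpolation argument shows that there are few of them.

Section 5 proves the main theorem and gives bounds for all large $m$. It also shows that some restriction on $m$ is necessary. We do not determine the exponent for all inadmissible $m$, nor when $n<e$.

**Related Work.**

*Location of Clusters.* Criteria for double zeroes and for corank one are given in [6, 12]. Certain zeroes of higher corank are treated in [4, 5, 14]. The limiting zeroes in Theorem 5.1 are regular of order two in the terminology of [4], so the theorem gives a probabilistic reason for studying that class. Binyamini and Novikov [2] give deterministic bounds on the number of zeroes in a small ball for arbitrary corank.

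*Random Zeroes.* In one variable, the estimates of Nazarov and Sodin [15] on correlation functions give the exponent $m(m+1)$. Krishnapur [13] studied the probability of many zeroes in a fixed disc, and Feng and Yao [10] the smallest distances between zeroes. In several variables, Bleher, Shiffman and Zelditch [3] computed the pair correlation. Their exponent four agrees with our formula at $e=1$. Large deviations for random hypersurfaces are proved in [18], which raises the corresponding question for simultaneous zeroes. The exact exponents we know of in the literature concern $n=1$ or $m=2$.

*Multiplicities in Families.* Gabrielov and Khovanskii [11] bound the multiplicities that occur in a given codimension. Pukhlikov [16] proves a bound $\sqrt a\exp(O(\sqrt a))$ in codimension $a$ when the dimension is at least $a$. He uses intersections of quadrics, as in Example 2, for the lower bound. These results concern exact multiple zeroes. As the two examples show, they do not determine the probability of a cluster.

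*Techniques.* Elimination by the implicit function theorem follows [12]. The two uses of Stokes' theorem in Section 3 are smooth forms of the Chern–Levine–Nirenberg inequality and of the comparison principle of Bedford and Taylor [1, 7]. Lemma 1.6 is the usual argument with generic initial ideals [9, Chapter 15]. The interpolating polynomials of Section 4 are the classical Bezoutians.

## 1. Volumes and Quadratic Forms

We use Bézout's theorem in the following form: a square polynomial system has at most as many nondegenerate solutions as the product of its degrees.

### 1.1. Simple Zeroes.

**Lemma 1.1.** *Let $F$ be analytic and bounded by $1$ on $B$, and let $s\ge1$. Consider the zeroes $z\in B(\delta)$ with $\sigma_1(DF(z))\ge\delta^s$. There is a constant $c>0$ such that, for small $\delta$:*

a. *The balls of radius $c\delta^s$ about these zeroes are disjoint and contained in $B(2\delta)$. The map $F$ sends each of them injectively onto a set containing $B(c\delta^{2s}/2)$.*

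b. *If $d+1>2s$, the Taylor polynomial of degree $d$ of $F$ has a simple zero in each of these balls.*

*Proof.* Choose $c\le1$ so that $\|DF(x)-DF(z)\|\le\delta^s/2$ whenever $\|x-z\|\le2c\delta^s$. On this larger ball, $\|F(x)-F(\tilde x)\|\ge\delta^s\|x-\tilde x\|/2$. This gives injectivity and disjointness, and shows that $\|F\|\ge c\delta^{2s}/2$ on the sphere of radius $c\delta^s$ about $z$. The Taylor remainder is $\lesssim\delta^{d+1}$ there. Rouché's theorem gives the remaining assertions. □

### 1.2. Small Singular Values.

**Lemma 1.2.** *Let $0<t_1\le\dots\le t_n$.*

a. *The set of matrices with $\sigma_i\le t_i$ for all $i$ has volume $\lesssim\prod_it_i^{4i-2}$.*

b. $\mathbf V_n[\text{some zero }z\in B(1/2)\text{ has }\sigma_i(DF(z))\le t_i\text{ for all }i]\lesssim\prod_it_i^{4i-2}$.

c. *For $\varepsilon\le\rho$, we have $\mathbf V_n[N(F,\varepsilon)\ge1,\ \sigma_j(DF(0))\le\rho]\lesssim\varepsilon^{2n}\rho^{2j(j+1)}$.*

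*Proof.* Under Lebesgue measure, the singular values have density proportional to $\prod_i\sigma_i\prod_{i<j}(\sigma_j^2-\sigma_i^2)^2$, see [8]. This is at most $\prod_i\sigma_i^{4i-3}$, which gives Part (a).

For Part (b), fix $F-F(0)$, and let $\Omega\subseteq B(1/2)$ be the set where $DF$ satisfies the inequalities. The possible values of $F(0)$ lie in the image of $\Omega$ under $F(0)-F$. This image has volume $\lesssim\operatorname{vol}\Omega$. Now integrate over $DF(0)$. For each fixed $z$, the matrix $DF(z)$ is a translate of $DF(0)$, so Part (a) and Fubini's theorem apply.

In Part (c), the matrix $A=DF(0)$ is confined to a set of volume $\lesssim\rho^{2j^2}$. Given $A$, the vector $F(0)$ is within distance $\lesssim\varepsilon^2$ of $A\,B(\varepsilon)$. This confines it to a set of volume $\lesssim\varepsilon^{2n}\rho^{2j}$. □

**Corollary 1.3.** *Let $T\ge1$. If $\mathbf V_{n,d}[N(F,\delta)\ge m]\lesssim\delta^{2T}$ for every $d$, then $\mathbf V_n[N(F,\delta)\ge m]\lesssim\delta^{2T}$.*

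*Proof.* By Lemma 1.2(b), outside a set of volume $\lesssim\delta^{2T}$, all zeroes in $B(\delta)$ have $\sigma_1\ge\delta^T$. The Taylor polynomial of degree $d=\lceil2T\rceil$ then has at least $N(F,\delta)$ simple zeroes in $B(2\delta)$. It is bounded by $d+1$ on $B$, so the hypothesis applies after division by this constant. □

### 1.3. Moving Solutions.

The next lemma says that solutions which depend sensitively on the parameters can stay in a bounded region only for a small set of parameters.

**Lemma 1.4.** *Let $G:\mathbb C^M\times\mathbb C^a\to\mathbb C^a$ and $f:\mathbb C^M\times\mathbb C^a\to\mathbb C^b$ be polynomial maps of degree at most $d$. At a nondegenerate solution $x$ of $G(\omega,x)=0$, let $df_j$ be the differential of $f_j(\omega,x(\omega))$. For every bounded measurable $\Omega\subset\mathbb C^M$ and every measurable $\chi\ge0$,*

$$\int_\Omega\sum_x\|df_1\wedge\dots\wedge df_b\|^2\,\chi(f)\,d\omega\le C\int_{\mathbb C^b}\chi.$$

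*The constant depends only on $M,a,b,d$ and the diameter of $\Omega$.*

*Proof.* The squared norm is the sum of $|\det(\partial f/\partial\omega_I)|^2$ over the sets $I$ of $b$ coordinates. Fix $I$ and the coordinates outside $I$. By the area formula, the integral in $\omega_I$ is at most the integral of $\chi(y)$ times the number of nondegenerate solutions $(\omega_I,x)$ of $G=0$, $f=y$. This number is at most $d^{a+b}$. □

Let $\mathcal S$ be the space of quadratic forms on $\mathbb C^n$. We give it the Hermitian norm for which the evaluation $\mathrm{ev}_x\in\mathcal S^*$ has norm $\|x\|^2$. The space of homogeneous quadratic maps is $\mathcal S^n$.

**Lemma 1.5.** *For $i=1,\dots,h$, let $x_i\in\mathbb C^n$, and let $R_i:\mathbb C^n\to\mathbb C^K$ be linear with $R_iR_i^*\ge a^2\,\mathrm{Id}$. The $hK$ coordinates of the maps $g\mapsto R_ig(x_i)$ on $\mathcal S^n$ have an exterior product of norm at least*

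$$\big(a^h\,\|\mathrm{ev}_{x_1}\wedge\dots\wedge\mathrm{ev}_{x_h}\|\big)^K.$$

*Proof.* Let $\ell_i$ be the component of $\mathrm{ev}_{x_i}$ orthogonal to the preceding evaluations. Project the $i$th block of $K$ linear forms orthogonally to all forms that factor through those evaluations. This gives the tensor products of $\ell_i$ with the rows of $R_i$, which span a volume at least $(a\|\ell_i\|)^K$. Multiply these bounds over $i$. □

### 1.4. Large Systems of Quadrics.

**Lemma 1.6.** *Let $K<n$, and let $W\subseteq\mathcal S$ be a subspace of codimension less than $(K+1)(K+2)/2$. The following hold with constants independent of $W$.*

a. *There are $w_1,\dots,w_{n-K}\in W$ and linear forms $\pi_1,\dots,\pi_K$, all of norm one, such that $\sum|w_i|+\sum|\pi_j|\gtrsim1$ on the unit sphere.*

b. *For integers $\nu,E\ge1$, the space of polynomials of degree at most $E$ has a subspace $\mathcal L$ of codimension at most $M:=(n+1)^{2\nu}(E+1)^K$ with the following property. If $y\in B$ and $|w(y)|\le\lambda\|w\|$ for all $w\in W$, then $|P(y)|\lesssim\lambda^\nu\|P\|$ for all $P\in\mathcal L$.*

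*Proof.* By Borel's fixed point theorem, the closure of the $GL_n$-orbit of $W$ in the Grassmannian contains a subspace $W_0$ fixed by the triangular group. It is spanned by monomials, and it is stable under replacing a factor $x_j$ of a monomial by $x_i$ with $i<j$.

If $x_{n-K}^2\notin W_0$, then none of the $(K+1)(K+2)/2$ quadratic monomials in $x_{n-K},\dots,x_n$ is in $W_0$, which is impossible. So $W_0$ contains all quadratic forms in $x_1,\dots,x_{n-K}$. Two properties follow.

- Some $n-K$ elements of $W_0$ and $K$ linear forms have the origin as their only common zero.
- The multiplication map from $W_0^{\otimes\nu}\otimes\{\deg\le E-2\nu\}$ to $\{\deg\le E\}$ has cokernel of dimension at most $M$. Indeed, its image contains every monomial of degree at least $2\nu$ in the first $n-K$ variables.

Both properties are open and $GL_n$-invariant, so they hold for $W$. Compactness of the Grassmannian now gives Part (a).

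For Part (b), take $\mathcal L=0$ if $M$ is at least the dimension $\Delta$ of the target. Otherwise, the $(\Delta-M)$th largest singular value of the multiplication map is a positive continuous function of $W$, hence is $\gtrsim1$. Let $\mathcal L$ be spanned by the left singular vectors of the $\Delta-M$ largest singular values. Every $P\in\mathcal L$ has a preimage of norm $\lesssim\|P\|$, and evaluating it at $y$ gives the bound. □

## 2. Reduction to Fewer Variables

Let $1\le k<n$. We split $x=(x',x'')$ and $F=(F',F'')$ into blocks of sizes $n-k$ and $k$, and split $A=DF(0)$ accordingly. We say that $A$ is *pivoted* if $\det A_{11}$ is nonzero and has the largest modulus among the minors of order $n-k$. Any matrix of rank at least $n-k$ is pivoted after permutations of rows and columns. We then let

$$U:=A_{21}A_{11}^{-1},\qquad S:=A_{22}-UA_{12}.$$

**Lemma 2.1.** *If $A$ is pivoted, then $\|U\|\lesssim1$, $\|A_{11}^{-1}A_{12}\|\lesssim1$, $\sigma_1(A_{11})\asymp\sigma_{k+1}(A)$, and $\|S\|\asymp\sigma_k(A)$.*

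*Proof.* The largest minor of order $j$ is comparable to the product of the $j$ largest singular values. Up to sign, the entries of $U$ and $A_{11}^{-1}A_{12}$ are minors of order $n-k$ divided by $\det A_{11}$. Those of $A_{11}^{-1}$ and $S$ are minors of orders $n-k-1$ and $n-k+1$ divided by $\det A_{11}$. This gives upper bounds on all four matrices. Conversely, $\sigma_1(A_{11})\le\sigma_{k+1}(A)$ by interlacing. Finally $\sigma_k(A)\le\|S\|$, since subtracting $S$ from $A_{22}$ leaves a matrix of rank $n-k$. □

**Proposition 2.2.** *Let $m\ge1$ and $\lambda\ge0$ satisfy $\mathbf V_k[N(F,\delta)\ge m]\lesssim\delta^{2(k+\lambda)}$. Then, for $\varepsilon\le\rho\le1$,*

$$\mathbf V_n\big[N(F,\varepsilon)\ge m,\ \rho\le\sigma_{k+1}(DF(0))\le2\rho\big]\lesssim\varepsilon^{2n}\rho^{2(k+1)(k+2)}(\varepsilon/\rho)^{2\lambda}.$$

*Proof.* If $\rho/\varepsilon$ is bounded, this is Lemma 1.2(c). So we may assume that $\varepsilon/\rho$ is below a small constant, and that $A$ is pivoted.

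By Lemmas 2.1 and 1.2(a), the block $A_{11}$ is confined to a set of volume $\lesssim\rho^2$, and $|\det A_{11}|\lesssim\rho$. Given $A_{11}$, each of the $k$ columns of $A_{12}$ and of the $k$ rows of $A_{21}$ is confined to a set of volume $\lesssim\rho^2$. Since $F'$ vanishes somewhere in $B(\varepsilon)$, we have

$$\|A_{11}^{-1}F'(0)\|\lesssim\varepsilon+\varepsilon^2/\rho\lesssim\varepsilon.$$

Altogether, $(A_{11},A_{12},A_{21},F'(0))$ is confined to a set of volume

$$\lesssim\varepsilon^{2(n-k)}\rho^{4k+4}.\tag{1}$$

We now fix all coefficients of $F$, except those in $F''$ of the monomials of degree at most two in $x''$ alone. The nonlinear part of $A_{11}^{-1}F'$ has derivative $\lesssim\|x\|/\rho$. Hence there are constants $c_1,c_2>0$ such that $x'\mapsto x'-A_{11}^{-1}F'(x)$ is a contraction of the ball $\|x'\|\le c_1\rho$ whenever $\|x''\|<c_2\rho$. Its fixed point $\phi(x'')$ is analytic and does not depend on the free coefficients. For $y$ in the unit ball of $\mathbb C^k$, we let

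$$H(y):=\frac{F''(\phi(c_2\rho y),\,c_2\rho y)}{C\rho^2}.$$

On the graph of $\phi$ we have $F''=F''-UF'$. The latter map has linear part $Sx''$, with $\|S\|\lesssim\rho$, and it vanishes at a point of $B(\varepsilon)$. Therefore $\|H\|\le1$ for a suitable constant $C$. Moreover $N(H,\varepsilon/(c_2\rho))\ge m$.

The tail of $H$ is fixed. The free coefficients of degrees $0,1,2$ translate the corresponding coefficients of $H$, with factors proportional to $\rho^{-2},\rho^{-1},1$. By hypothesis, they are confined to a set of volume $\lesssim\rho^{4k+2k^2}(\varepsilon/\rho)^{2(k+\lambda)}$. Multiplying by (1) gives the result. □

## 3. A Coarse Bound on the Number of Zeroes

This section proves that exceeding $2^n$ zeroes by an exponential factor is far less likely than Example 2.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for all sufficiently large $n$,*

$$\mathbf V_n\big[N(F,\delta)\ge2^{\,n+C_0n^{4/5}\log n}\big]\lesssim\delta^{2n^{11/5}}.$$

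By Corollary 1.3, we may assume that $F$ is a polynomial of degree at most $d$. The parameter $\delta$ is small in terms of $n$ and $d$. We introduce

$$T:=n^{11/5},\qquad K:=\lceil n^{4/5}\rceil,\qquad k:=n-K,\qquad h:=(K+1)(K+2)/2,$$

$$\vartheta:=T/(Kh)\le2n^{-1/5},\qquad L:=\log(1/\delta),\qquad t:=\delta^{3T}.$$

### 3.1. Measures.

With $dd^c:=(\imath/\pi)\partial\bar\partial$, we let

$$u:=\tfrac12\log(t^2+\|F\|^2),\qquad\psi:=\tfrac12\log(\delta^2+\|x\|^2),\qquad\mu_j:=(dd^cu)^j\wedge(dd^c\psi)^{n-j}.$$

The forms $dd^cu$ and $dd^c\psi$ are pullbacks of Fubini–Study forms. We use Crofton's formula [7, Chapter III] in the following form. The measure $\mu_j$ is the mean of the counting measures of the nondegenerate solutions of

$$F(x)\in\Pi,\qquad x\in\Lambda,\tag{2}$$

where $\Pi$ is a random affine subspace of codimension $j$ and $\Lambda$ is a random affine subspace of dimension $j$. The law of $(\Pi,\Lambda)$ does not depend on $F$. The same statement holds for a map $F$ with any number of components. In particular, $\mu_j$ has mass at most $d^j$.

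**Lemma 3.2.** *Outside a set of volume $\lesssim\delta^{2T}$, we have*

$$N(F,\delta)\le2\,(12TK)^K\mu_k\big(B(2\sqrt\delta)\big).$$

*Proof.* By Lemma 1.2(b), we may assume that all zeroes in $B(\delta)$ have $\sigma_1\ge\delta^T$. The measure $\mu_n$ is the pullback by $F$ of a probability measure concentrated at scale $t$. Since $t/\delta^{2T}\to0$, Lemma 1.1(a) gives $\mu_n(B(2\delta))\ge N(F,\delta)/2$.

Let $r<r'\le1$ and $\Theta:=(dd^cu)^{j-1}\wedge(dd^c\psi)^{n-j}$. Write $\psi(r)$ for the value of $\psi$ on the sphere of radius $r$, and let $\bar u:=\sup_Bu$. Stokes' theorem gives

$$\int_{B(r')}(\psi(r')-\psi)\,d\mu_j=\int_{B(r')}(\bar u-u)\,d\mu_{j-1}-\int_{\partial B(r')}(\bar u-u)\,d^c\psi\wedge\Theta.$$

The last integral is nonnegative, and $\bar u-u\le4TL$. Hence

$$(\psi(r')-\psi(r))\,\mu_j(B(r))\le4TL\,\mu_{j-1}(B(r')).$$

Apply this $K$ times, with the radii $r_i=2\delta^{1-i/(2K)}$ for $0\le i\le K$. These satisfy $\psi(r_{i+1})-\psi(r_i)\ge L/(3K)$. □

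### 3.2. Quadrics That Are Small on the Measure.

Let $\mu$ be the restriction of $\mu_k$ to $B(2\sqrt\delta)$. The point of replacing $\mu_n$ by $\mu_k$ is that each solution of (2) now carries $K$ functions that vary with $F$.

**Lemma 3.3.** *Outside a set of volume $\lesssim\delta^{2T}$, there is a subspace $W\subseteq\mathcal S$ of codimension $h-1$ such that*

$$\int|w|^2\exp(-2u)\,d\mu\le\delta^{-3\vartheta}\|w\|^2\qquad\text{for all }w\in W.$$

*Proof.* Let $\Phi(x):=\exp(-u(x))\,\mathrm{ev}_x$, and

$$I_s(F):=\int\|\Phi(x_1)\wedge\dots\wedge\Phi(x_h)\|^{2s}\,d\mu(x_1)\cdots d\mu(x_h).$$

We let only the homogeneous quadratic part $\omega\in\mathcal S^n$ of $F$ vary, subject to $\|F\|\le1$ on $B$. We claim that

$$\int I_K(F)\,d\omega\lesssim L^h.\tag{3}$$

Fix $h$ pairs $(\Pi_i,\Lambda_i)$ as in (2), with $j=k$, and let $x_i$ be nondegenerate solutions. Let $f_i\in\mathbb C^K$ be the orthogonal projection of $F(x_i)$ on the direction of $\Pi_i$.

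Under a variation $g$ of $\omega$, the variation of $x_i$ depends linearly on $g(x_i)$. So the variation of $f_i$ has the form $R_ig(x_i)$. If $g(x_i)$ is parallel to $\Pi_i$, then $x_i$ does not move to first order, and $R_ig(x_i)=g(x_i)$. Therefore $R_iR_i^*\ge\mathrm{Id}$.

Apply Lemmas 1.4 and 1.5 with the weight $\chi=\prod_i(t^2+\|f_i\|^2)^{-K}$, restricted to the set where all $\|f_i\|\le1$. The integral of $\chi$ is $\lesssim L^h$. Since $\|f_i\|\le\|F(x_i)\|\le1$, we have $\chi\ge\prod_i\exp(-2Ku(x_i))$. We obtain

$$\int\sum_{x_1,\dots,x_h\in B}\|\Phi(x_1)\wedge\dots\wedge\Phi(x_h)\|^{2K}\,d\omega\lesssim L^h,$$

uniformly in the pairs $(\Pi_i,\Lambda_i)$. Averaging over them proves (3).

By Markov's inequality, $I_K\le\delta^{-2T}L^h$ outside a set of volume $\lesssim\delta^{2T}$. Since $\mu$ has bounded mass, Hölder's inequality gives $I_1\lesssim I_K^{1/K}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Hermitian form $w\mapsto\int|w|^2\exp(-2u)\,d\mu$. By the Cauchy–Binet formula, $I_1$ is $h!$ times their $h$th elementary symmetric function. Hence $\lambda_h^h\le I_1$, and $\lambda_h\lesssim\delta^{-2\vartheta}L^{1/K}$. For small $\delta$ this gives $\lambda_h\le\delta^{-3\vartheta}$. Take for $W$ the span of the eigenvectors of $\lambda_h,\lambda_{h+1},\dots$ □

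### 3.3. Proof of Theorem 3.1.

Choose $w_1,\dots,w_k\in W$ and $\pi_1,\dots,\pi_K$ by Lemma 1.6(a). Let $Y$ be the subset of $B(2\sqrt\delta)$ on which $|w_i|\le\delta^{-2\vartheta}\exp(u)$ for all $i$. By Lemma 3.3, its complement has $\mu$-measure at most $k\delta^\vartheta\le1$.

We let $p:=\lfloor1/(3\vartheta)\rfloor$ and $b:=\lceil6T\rceil+2$, and define

$$\Psi:=(w_1^{p+1},\dots,w_k^{p+1},\pi_1^{bp},\dots,\pi_K^{bp}),\qquad v:=\frac1{2p}\log\big((t\delta)^{2p}+\|\Psi\|^2\big)+\frac{\vartheta L}2.$$

On $Y$ we have $|w_i|\le4\delta$ and $|\pi_j|\le2\sqrt\delta$. Therefore

$$|w_i|^{1+1/p}\lesssim\delta^\vartheta\exp(u),\qquad|\pi_j|^b\lesssim t\delta\le\delta\exp(u).$$

So $v<u-1$ on $Y$ when $\delta$ is small. On the unit sphere, $\|\Psi\|\gtrsim1$ and $u\le1$, so $v>u+1$ there.

A regularized maximum of $u$ and $v$ is smooth and plurisubharmonic. It equals $u$ near $Y$ and equals $v$ near the unit sphere. Stokes' theorem then gives

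$$\mu(Y)\le\int_B(dd^cv)^k\wedge(dd^c\psi)^K.$$

By Crofton's formula, the right-hand side is at most $p^{-k}$ times the mean number of nondegenerate solutions of $k$ affine equations in $\Psi(x)$, with $x$ in an affine subspace of dimension $k$. After row reduction, at most $K$ of these equations involve the $\pi_j^{bp}$. The others have degree at most $2p+2$. By Bézout's theorem,

$$\mu(Y)\le p^{-k}(bp)^K(2p+2)^{k-K}\le b^K\,2^n\exp(n/p).$$

Here $n/p=O(n^{4/5})$ and $K\log(12TKb)=O(n^{4/5}\log n)$, with absolute constants. Lemma 3.2 completes the proof. □

## 4. Ill-Conditioned Zeroes

We now replace the multiplicative error of Theorem 3.1 by an additive one.

**Theorem 4.1.** *For all sufficiently large $n$,*

$$\mathbf V_n\big[N(F,\delta)>2^n+2^{n^{19/20}}\big]\lesssim\delta^{2(n^2+n^{3/2})}.$$

By Corollary 1.3, we may again assume that $F$ is a polynomial of degree at most $d$. In this section we let

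$$T:=n^2+n^{3/2},\qquad k:=n-\lceil n^{5/6}\rceil,\qquad\eta:=n^{-1/6},\qquad X:=T-(1-\eta)k^2.$$

For large $n$ we have $1\le X\le4n^{11/6}$. We call a set of systems *negligible* if its volume is $\lesssim\delta^{2T}$, uniformly in the tail. We assume $N(F,\delta)\ge2^n$, discard several negligible sets, and bound the number of zeroes of the remaining systems.

### 4.1. Singular Values.

For large $n$ we have $k+C_0k^{4/5}\log k\le n$. So Theorem 3.1, in $k$ variables, allows us to use Proposition 2.2 with $m=2^n$ and $\lambda=k^{11/5}-k$.

Sum that proposition over $\rho=2^j\delta^{1-\eta}$, $j\ge0$. The systems with $\sigma_{k+1}(DF(0))\ge\delta^{1-\eta}$ have volume $\lesssim\delta^{2\eta\lambda}$. Since $\eta\lambda\sim n^{61/30}$, they are negligible. We may thus assume

$$\sigma_k(DF(0))\le\delta^{1-\eta}.\tag{4}$$

It follows that $\sigma_k(DF(z))\lesssim\delta^{1-\eta}$ for all $z\in B(\delta)$.

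Suppose that, for some $i$, a zero $z\in B(\delta)$ has $\sigma_i(DF(z))\le\delta^{1+X/i^2}$. Apply Lemma 1.2(b) with $t_j=\delta^{1+X/i^2}$ for $j\le i$, with $t_j\asymp\delta^{1-\eta}$ for $i<j\le k$, and with the remaining $t_j$ constant. The resulting volume is $\lesssim\delta^{2X+2(1-\eta)k^2}=\delta^{2T}$. So we may assume that every zero $z\in B(\delta)$ satisfies

$$\sigma_i(DF(z))>\delta^{1+X/i^2},\qquad i=1,\dots,n.\tag{5}$$

By Lemma 1.1(b), with $s=4/3$ and the Taylor polynomial of degree two, at most $2^n$ of these zeroes have $\sigma_1\ge\delta^{4/3}$. By (5), each of the others belongs to one of the sets

$$Z_\tau:=\{z\in B(\delta):\ F(z)=0,\ \ \delta^{1+2\tau}<\sigma_1(DF(z))\le\delta^{1+\tau}\},$$

where $\tau=2^j/3\le X$ and $j\ge0$. There are $O(\log n)$ such values of $\tau$. We fix one of them, and let $Y:=\delta^{-1}Z_\tau\subseteq B$.

### 4.2. Conditions Imposed on Quadrics.

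**Lemma 4.2.** *Let $h:=\lceil2X/\tau\rceil$. Among the systems satisfying (4), and outside a negligible set, there is a subspace $W\subseteq\mathcal S$ of codimension less than $h$ such that*

$$|w(y)|\le\delta^{\tau/2}\|w\|\qquad\text{for all }w\in W\text{ and }y\in Y.$$

*Proof.* Suppose that some $y_1,\dots,y_h\in Y$ satisfy

$$\|\mathrm{ev}_{y_1}\wedge\dots\wedge\mathrm{ev}_{y_h}\|\ge\delta^{h\tau/2}.\tag{6}$$

For each $i$, some row $\xi_i$ of $DF(\delta y_i)^{-1}$ has norm $\gtrsim\delta^{-1-\tau}$. Let $f_i$ be the corresponding coordinate of $y_i$. There are at most $n^h$ choices of these indices.

Let only the homogeneous quadratic part of $F$ vary. A variation $g$ changes $f_i$ by $-\delta\,\xi_i\,g(y_i)$. Lemma 1.5, with $K=1$, gives

$$\|df_1\wedge\dots\wedge df_h\|\gtrsim\delta^{-h\tau/2}.$$

Since $|f_i|\le1$, Lemma 1.4 confines the quadratic part to a set of volume $\lesssim\delta^{h\tau}\le\delta^{2X}$. This holds for each fixed value of $F(0)$ and $DF(0)$. By (4), the matrix $DF(0)$ is confined to a set of volume $\lesssim\delta^{2(1-\eta)k^2}$. Hence (6) occurs only on a negligible set.

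Outside this set, choose points of $Y$ successively, as long as possible, so that each new evaluation is at distance at least $\delta^{\tau/2}$ from the span of the preceding ones. Fewer than $h$ points are chosen. Take for $W$ the space of quadratic forms that vanish at them. □

### 4.3. Interpolation.

Let $s:=\lceil3\sqrt{\tau X}\rceil$ and $E:=n+s$. We have

$$\sum_{i\ge1}\min(2\tau,X/i^2)\le\int_0^\infty\min(2\tau,X/r^2)\,dr=2\sqrt{2\tau X}\le s.$$

So (5) and the definition of $Z_\tau$ give

$$\prod_{i=1}^n\min\big(1,\ \sigma_i(DF(z))/\delta\big)\ge\delta^s\qquad\text{for }z\in Z_\tau.\tag{7}$$

**Lemma 4.3.** *For each $y\in Y$ there is a polynomial $P_y$ of degree at most $E$ such that*

$$\|P_y\|\lesssim1,\qquad|P_y(y)|\gtrsim\delta^s,\qquad|P_y(\tilde y)|\lesssim\delta^{s+1}\ \text{ for }\tilde y\in Y\setminus\{y\}.$$

*Proof.* Let $A:=DF(0)$ and

$$G(x):=\delta^{-1}(AA^*+\delta^2\,\mathrm{Id})^{-1/2}F(\delta x).$$

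The constant term of $DG$ has norm at most one. Its homogeneous part of degree $j\ge1$ is $\lesssim\delta^{j-1}$. For $z=\delta y$ we have $|\sigma_i(A)-\sigma_i(DF(z))|\lesssim\delta$. Hence (7) gives

$$|\det DG(y)|=\prod_i\frac{\sigma_i(DF(z))}{(\sigma_i(A)^2+\delta^2)^{1/2}}\gtrsim\delta^s.$$

Let $J(x):=\int_0^1DG(y+r(x-y))\,dr$, so that $G(x)=J(x)(x-y)$. The polynomial $\det J$ vanishes at all other zeroes of $G$, and equals $\det DG(y)$ at $y$.

The part of degree $j$ of each entry of $J$ is $\lesssim\delta^{\max(j-1,0)}$. So the part of degree $j$ of $\det J$ is $\lesssim\delta^{\max(j-n,0)}$. We take for $P_y$ the truncation of $\det J$ at degree $E$. The discarded terms are $\lesssim\delta^{s+1}$ on $B$. □

### 4.4. Proof of Theorem 4.1.

Let $K:=\lceil\sqrt{2h}\rceil$ and $\nu:=\lceil2(s+1)/\tau\rceil$. Since $1/3\le\tau\le X$, we have $K,\nu=O(\sqrt X)$ and $E=O(n^2)$, with absolute constants. In particular $K<n$.

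Apply Lemma 1.6(b) to the space $W$ of Lemma 4.2. We obtain a space $\mathcal L$ of polynomials of degree at most $E$, whose codimension is at most

$$M=(n+1)^{2\nu}(E+1)^K=\exp\big(O(n^{11/12}\log n)\big).$$

It satisfies $|P(y)|\lesssim\delta^{s+1}\|P\|$ for all $P\in\mathcal L$ and $y\in Y$.

Suppose that $Y$ contains $M+1$ points. Then some combination $P=\sum c_yP_y$ over these points belongs to $\mathcal L$, with $\max|c_y|=1$. At a point where $|c_y|=1$, Lemma 4.3 gives $|P(y)|\gtrsim\delta^s$. But $P\in\mathcal L$ gives $|P(y)|\lesssim\delta^{s+1}$. This is impossible for small $\delta$, so $Z_\tau$ has at most $M$ elements.

Summing over $\tau$, we find

$$N(F,\delta)\le2^n+\exp\big(O(n^{11/12}\log n)\big).$$

The constant in the exponent is absolute, and $11/12<19/20$. This proves the theorem. □

## 5. Typical Clusters

We return to the probability $\mathbb P$, with all degrees at least two, and to $e=\lceil\log_2m\rceil$.

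**Theorem 5.1.** *Let $m$ be admissible and $n\ge e$. As $\varepsilon\to0$, the following hold.*

a. *There is a constant $C\in(0,\infty)$, depending on $m$, $n$, the degrees and the inner product, such that*
$$\mathbb P(N(F,\varepsilon)\ge m)=(C+o(1))\,\varepsilon^{2n+2e(e+1)}.$$

b. *Conditionally on $N(F,\varepsilon)\ge m$, the system $F$ converges in law to a random system $F_*$. Almost surely, the origin is an isolated zero of $F_*$ of embedding dimension $e$ and multiplicity $2^e$.*

c. *Let $r=r(\varepsilon)\to0$ with $r/\varepsilon\to\infty$. Under the same conditioning, $F$ has exactly $2^e$ zeroes in $B(r)$ with probability tending to one. Divided by $\varepsilon$, they converge in law to the zero set of a random system of $n-e$ affine equations and $e$ quadratic equations.*

We write $\kappa:=n+e(e+1)$. The proof first shows that $e$ singular values must be of order $\varepsilon$, and then rescales the coefficients.

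### 5.1. The Corank Is Forced.

Let $k:=e-1$. We check that the hypothesis of Proposition 2.2 holds with $\lambda=e(e+1)+1$.

For $e\ge e_0$, this follows from Theorem 4.1 in $k$ variables, since

$$k^2+k^{3/2}\ge k+(k+1)(k+2)+1$$

for large $k$.

For $m=4$ we have $k=1$. Suppose that a function $H$ is bounded by one on the unit disc and has $m$ zeroes in the disc of radius $\delta\le1/2$. Dividing out these zeroes and using the maximum principle gives

$$|H^{(j)}(0)|\lesssim\delta^{m-j},\qquad0\le j<m.\tag{8}$$

Thus $\mathbf V_1[N(H,\delta)\ge4]\lesssim\delta^{2(4+3+2)}$, and even $\lambda=8$ is allowed.

In both cases, Proposition 2.2 gives the bound $\varepsilon^{2\kappa}(\varepsilon/\rho)^2$. Summing over dyadic values of $\rho$, we obtain

$$\mathbb P\big(N(F,\varepsilon)\ge m,\ \sigma_e(DF(0))\ge R\varepsilon\big)\lesssim R^{-2}\varepsilon^{2\kappa},\tag{9}$$

uniformly in $R\ge1$.

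### 5.2. Proof of Theorem 5.1.

We use the blocks of Section 2 with $k=e$. If $n=e$, the first block is empty and $S=A$. Up to a null set, the space of systems splits into finitely many parts, according to which minor of order $n-e$ is largest. We describe the part where $A$ is pivoted. The others are treated in the same way.

Let $F_*$ be obtained from $F$ by replacing $F(0)$ by $0$ and $A_{22}$ by $UA_{12}$. It is parameterized by $A_{11},A_{12},A_{21}$ and the nonlinear terms. We write

$$F'(0)=\varepsilon a',\qquad F''(0)-UF'(0)=\varepsilon^2a'',\qquad S=\varepsilon\tilde S.$$

In the coordinates $(F_*,a',a'',\tilde S)$, Lebesgue measure acquires the factor $\varepsilon^{2(n-e)+4e+2e^2}=\varepsilon^{2\kappa}$.

Fix these coordinates and let $\varepsilon\to0$. Then $F\to F_*$, and the map

$$y\mapsto\big(\varepsilon^{-1}F'(\varepsilon y),\ \varepsilon^{-2}(F''-UF')(\varepsilon y)\big)$$

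converges locally uniformly to

$$G(y):=\big(a'+A_{11}y'+A_{12}y'',\ \ a''+\tilde Sy''+Q(y)\big),$$

where $Q$ is the quadratic part of $F_*''-UF_*'$.

For almost all values of the coordinates, the following hold:

- $\|F_*\|\ne1$, and no other minor of $DF_*(0)$ of order $n-e$ has the same modulus as $\det A_{11}$;
- $Q$ has no nonzero zero on the $e$-dimensional space $\ker DF_*(0)$;
- $G$ has exactly $2^e$ zeroes, all simple and none on the unit sphere.

Let $\Omega_\varepsilon$ be the set of coordinates for which $\|F\|<1$, the matrix $A$ is pivoted, and $N(F,\varepsilon)\ge m$. Let $\Omega$ be the set for which $\|F_*\|<1$, the matrix $DF_*(0)$ is pivoted, and $N(G,1)\ge m$. By Rouché's theorem, the indicator of $\Omega_\varepsilon$ converges almost everywhere to that of $\Omega$.

Since $m\le2^e$, the set $\Omega$ has nonempty interior. Fatou's lemma gives

$$\mathbb P(N(F,\varepsilon)\ge m)\gtrsim\varepsilon^{2\kappa}.\tag{10}$$

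This lower bound holds whenever $n\ge e$, whether or not $m$ is admissible.

On $\Omega_\varepsilon$, the existence of a zero in $B(\varepsilon)$ gives $\|a'\|\lesssim1$ and $\|a''\|\lesssim1+\|\tilde S\|$. So the part of $\Omega_\varepsilon$ where $\|\tilde S\|\le R$ lies in a bounded set independent of $\varepsilon$. By (9) and Lemma 2.1, the remaining part has volume $\lesssim R^{-2}$. Therefore $\Omega$ has finite volume, and the indicators converge in $L^1$. This proves Part (a).

It also shows that the conditional law of the coordinates converges in total variation to the uniform law on the union of the sets $\Omega$. So it is enough to check Parts (b) and (c) for almost every fixed value of the coordinates.

On the manifold $F_*'=0$, the leading forms of $F_*''$ are the restrictions of $Q$ to $\ker DF_*(0)$. They have no common zero other than the origin. Hence the origin is an isolated zero of $F_*$ of corank $e$ and multiplicity $2^e$, which gives Part (b).

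For small $\varepsilon$, the system $F$ then has exactly $2^e$ zeroes in a fixed small ball. After division by $\varepsilon$, the convergence to $G$ accounts for all of them. This gives Part (c). □

### 5.3. Consequences.

**Corollary 5.2.** *Let $m$ be admissible and $n\ge e$. For the Kostlan–Shub–Smale model, the probability that some ball of radius $\varepsilon$ in complex projective space contains $m$ zeroes is $\asymp\varepsilon^{2e(e+1)}$.*

*Proof.* The law of the zeroes is unitarily invariant, so Theorem 5.1(a) applies at every center. There are $\lesssim\varepsilon^{-2n}$ balls of radius $2\varepsilon$ such that each ball of radius $\varepsilon$ lies in one of them. This gives the upper bound.

Conversely, consider the set of centers of the balls of radius $\varepsilon$ that contain $m$ zeroes. Its expected volume is $\asymp\varepsilon^{2\kappa}$. Its volume is almost surely $\lesssim\varepsilon^{2n}$, by Bézout's theorem. So it is nonempty with probability $\gtrsim\varepsilon^{2\kappa-2n}$. □

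The next result needs no admissibility condition.

**Corollary 5.3.** *For all sufficiently large $m$ and all $n\ge e$,*

$$\varepsilon^{2n+2e(e+1)}\lesssim\mathbb P(N(F,\varepsilon)\ge m)\lesssim\varepsilon^{2n+2e(e-1)}.$$

*Conditionally on this event, $\sigma_{e-1}(DF(0))\to0$ in probability.*

*Proof.* The lower bound is (10). The upper bound is Theorem 5.1 for the admissible integer $2^{e-1}<m$.

For the last assertion, let $k=e-2$. Theorem 4.1 allows $\lambda=e(e+1)+1$ in Proposition 2.2 when $e$ is large. For each fixed $\theta>0$, the event with the additional condition $\sigma_{e-1}(DF(0))\ge\theta$ thus has probability $o(\varepsilon^{2\kappa})$. Compare with (10). □

For embedding dimension one, no largeness assumption is needed either.

**Proposition 5.4.** *Let $m\ge4$ and $n\ge e$, and let all degrees be at least $m-1$. For each fixed $\theta>0$,*

$$\mathbb P\big(\sigma_2(DF(0))\ge\theta\ \big|\ N(F,\varepsilon)\ge m\big)\lesssim\varepsilon^{m(m+1)-2-2e(e+1)},$$

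*and the exponent is positive.*

*Proof.* Repeat the elimination in Proposition 2.2 with $k=1$ and $\rho\ge\theta$. This time, leave free the coefficients of $1,x_n,\dots,x_n^{m-1}$ in $F''$. The vector $F'(0)$ is confined to a set of volume $\lesssim\varepsilon^{2(n-1)}$. By (8), the free coefficients are confined to a set of volume $\lesssim\varepsilon^{m(m+1)}$. Divide by (10).

The exponent is $6$ for $m=4$ and at least $4$ for $e=3$. For $e\ge4$ it is positive because $m\ge2e+1$. □

These statements concern the multiple zero from which a cluster arises. The definition of embedding dimension one in [12] only asks that a block of order $n-1$ of the Jacobian matrix be invertible on a ball containing the cluster. That may still happen when the inverse of the block becomes unbounded as $\varepsilon\to0$.

### 5.4. An Exceptional Cardinality.

Some restriction on $m$ is necessary in Theorem 5.1, because quadrics that nearly contain a line can produce one extra zero.

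**Proposition 5.5.** *Let $2\le e\le n$ and $m=2^{e-1}+1$, and let all degrees be at least three. Then*

$$\mathbb P(N(F,\varepsilon)\ge m)\gtrsim\varepsilon^{2n+2(e^2+1)}.$$

*Proof.* Let $k=e-1$. Choose small generic numbers $c_0,\dots,c_k$, and consider the quadratic system

$$q_1=(y_2+\dots+y_k)(y_1-c_1),\qquad q_i=y_i(y_1-c_i-y_i)\quad(2\le i\le k).$$

It vanishes on the $y_1$-axis. At any other zero, the set $I$ of indices $i\ge2$ with $y_i\ne0$ is nonempty. Either $y_1=c_1$, or $|I|\ge2$ and $y_1$ is the mean of the $c_i$ over $I$. This gives $2^k-k-1$ simple zeroes in $B$.

Now add $\varepsilon(y_1^3-c_0^3)$ to $q_1$. Substitute $y_i=\varepsilon w_i$ for $i\ge2$, divide by $\varepsilon$, and let $\varepsilon\to0$. The limiting system is

$$(w_2+\dots+w_k)(y_1-c_1)+y_1^3-c_0^3=0,\qquad w_i(y_1-c_i)=0.$$

It has three simple zeroes with $w=0$, and one with $y_1=c_i$ for each $i\ge2$. For small $\varepsilon$, we thus have at least $2^k+1$ simple zeroes in $B$.

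They persist if $q$ is replaced by a nearby quadratic system that vanishes on a nearby line, and if the added term is changed by a map of size $c\varepsilon$, with $c$ a small constant. Vanishing on the axis imposes $3k$ conditions. The shears $y_i\mapsto y_i+a_i+b_iy_1$ supply $2(k-1)$ directions independent modulo these conditions, since they change $q_i$ on the axis by $(a_i+b_iy_1)(y_1-c_i)$ to first order. So these quadratic systems contain a manifold of codimension $k+2$. A tube of radius $c\varepsilon$ around it has volume $\gtrsim\varepsilon^{2(k+2)}$.

Finally, take $F'$ close to $x'$, with $\|F'(0)\|\le c\varepsilon$. Take all coefficients of $F''$ close to zero, except that its first component has a coefficient close to one on $(x_1'')^3$, and that its terms of degree at most two in $x''$ alone are free. Solve $F'=0$ for $x'=\phi(x'')$.

The terms of degree at least three of $\varepsilon^{-2}F''(\phi(\varepsilon y),\varepsilon y)$ are then as required above. Its terms of degree at most two can be prescribed through the free coefficients, at the cost of a factor $\varepsilon^{4k+2k^2}$ in volume. After scaling $F$ by a constant, we obtain a probability

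$$\gtrsim\varepsilon^{2(n-k)}\,\varepsilon^{4k+2k^2}\,\varepsilon^{2(k+2)}=\varepsilon^{2n+2(e^2+1)}.\qquad\square$$
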